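# The Price of Adapting to Prediction Errors in Two-Point Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit convex optimization with two-point feedback and gradient predictions $m_t$, existing regret bounds depend on the errors $e_t=\nabla f_t(x_t)-m_t$ only through $S_T=\sum_t\|e_t\|^2$. We ask whether a learner can also adapt to their directions, which are recorded by $G_T=\sum_t e_te_t^\top$. When this matrix is known in advance, the minimax regret on a convex body $\mathcal X$ is of the order of an optimized Gaussian width $\Gamma(G_T)$. Our main result determines, for every convex body and up to universal constants, the factor lost by not knowing it. This factor equals the best constant $\kappa(\mathcal X)$ in an inequality for matrix-valued martingales. It is independent of the dimension $d$ for ellipsoids, cubes, and $\ell_p$ and Schatten-$p$ balls with $1<p<\infty$, so on each of these domains one algorithm is optimal for all error matrices at once. In contrast, on an explicit polytope every algorithm loses a factor $\Omega(d^{1/30})$. We also give a polynomial-time algorithm that attains the full-matrix AdaGrad rate $\operatorname{tr}G_T^{1/2}$ from two function values per round.

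## I. Introduction

In bandit convex optimization (BCO) with two-point feedback, a learner plays a point $x_t$ of a convex set $\mathcal X\subset\mathbb R^d$ and suffers a convex loss $f_t(x_t)$. It observes $f_t$ only at $x_t$ and at one other point. For $L$-Lipschitz losses on a Euclidean ball of diameter $D$, the optimal regret over $T\ge d$ rounds is of order $DL\sqrt{dT}$ [2]–[4].

Wang, Barik and Tan [1] showed that gradient predictions improve this rate. By estimating the prediction error in place of the gradient, they obtain regret $O(D\sqrt{d\,\mathbb E S_T})$. They lose only logarithmic factors when $\mathbb ES_T$ is unknown, and their lower bound is smaller by a factor $\sqrt d$.

The scalar $S_T$ omits information that matters under this feedback. The learner measures one direction per round and chooses that direction itself. A predictor that errs in a few directions should be worth more than one whose errors are spread evenly. This leads to the matrix

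$$G_T=\sum_{t=1}^Te_te_t^\top,\qquad e_t=\nabla f_t(x_t)-m_t,$$

and to the following question: *can one algorithm perform as well, for every $G_T$, as the best algorithm designed for that $G_T$?*

The difficulty is that measurements cannot be retaken. An unknown scale can be found by doubling. A direction that is probed too little, however, leaves an estimation error that the learner never sees, and later prediction errors may make that direction important. We show that the cost of this effect is determined by the shape of the domain.

### A. Main Contributions

- **The price of adaptivity on every domain.** We first identify the minimax regret $\Gamma(G)$ for a known error matrix. We then prove that the best factor in a guarantee proportional to $\mathbb E\Gamma(G_T)$ is $\Theta(\kappa(\mathcal X))$. The additive term in the upper bound does not depend on $T$.
- **Simultaneous optimality on standard domains.** We bound $\kappa$ through the unconditional martingale difference (UMD) constant of the domain. The price is constant or polylogarithmic for all $\ell_p$ and Schatten-$p$ balls.
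- **A barrier caused by bandit feedback.** On an explicit polytope the price is polynomial in $d$, although it is logarithmic there when gradients are observed.
- **An efficient algorithm and dynamic regret.** A polynomial-time method replaces $\sqrt{dS_T}$ by $\operatorname{tr}G_T^{1/2}$, which lies between $\sqrt{S_T}$ and $\sqrt{dS_T}$.

**Table I.** Leading terms of the regret under two-point feedback.

| Result | Domain | Knows the errors' size or shape | Regret |
|---|---|---|---|
| Wang et al. [1] | any | no | $\widetilde O(D\sqrt{d\,\mathbb ES_T})$ |
| Proposition 1 | any | yes | $\Theta(\Gamma(G))$ |
| Theorem 2 | any | no | $\Theta(\kappa(\mathcal X))\cdot\mathbb E\Gamma(G_T)$ |
| Theorem 3 | ellipsoid, cube, $\ell_p$ or Schatten-$p$ ball (fixed $1<p<\infty$) | no | $O(1)\cdot\mathbb E\Gamma(G_T)$ |
| Theorem 3 | simplex, spectral or nuclear ball | no | $\operatorname{polylog}(d)\cdot\mathbb E\Gamma(G_T)$ |
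| Theorem 4 | a polytope | no | $\Omega(d^{1/30})\cdot\mathbb E\Gamma(G_T)$ |
| Theorem 5 (efficient) | any | no | $O(D\,\mathbb E\operatorname{tr}G_T^{1/2})$ |

### B. Related Works

**Prediction adaptivity.** Optimistic updates were developed in [5]. Under two-point feedback, [6], [7] obtain gradient-variation bounds and [1] treats arbitrary predictions. These works probe with a fixed distribution and measure the errors by a scalar.

**Adaptivity with gradient feedback.** Full-matrix AdaGrad [8] has regret of order $D\operatorname{tr}(\sum_tg_tg_t^\top)^{1/2}$. The closest antecedents of our question are due to Foster, Rakhlin and Sridharan [9], [10]. They relate adaptive regret to martingale inequalities and connect the UMD property with attaining the empirical Rademacher complexity. Their learner has no measurements to choose, so both the benchmark and the obstruction differ from ours.

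**Choosing measurements.** Evolution strategies adapt their perturbation covariance [11], and [12] learns a mixture of two subspaces to reduce variance. Optimized Gaussian widths appear in pure exploration for linear bandits [14], [15]. The unoptimized width governs linear stochastic optimization with full observations [16].

**Techniques.** We use Gaussian smoothing of the support function [17], a matrix estimator of the kind used in bandit PCA [13], and mollification of a value function [18]. Exchanging minimum and maximum and then following the posterior of the hindsight optimum is a known device [19], called posterior matching in competitive analysis. The drift in our lower bound resembles the informed trader's strategy in Kyle's model [20]. Our polytope is suggested by the iterated $L_p(L_q)$ spaces of Qiu [21].

## II. Problem Setup and Preliminaries

**Notation.** The domain $\mathcal X$ is compact and convex, has diameter $D$, and contains the Euclidean ball of radius $r>0$ about the origin. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|_p$ is the Schatten (quasi-)norm. The letter $\xi$ denotes a standard Gaussian vector, and $c,C$ denote positive universal constants. Define

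$$h(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle,\qquad w(H)=\mathbb E\,h(H^{1/2}\xi)\quad(H\succeq0).$$

**Assumption.** As in [1], each $f_t$ is convex, $L$-Lipschitz and $\beta$-smooth, and $\|m_t\|\le L$.

**Protocol.** In round $t$ the environment chooses $f_t$, possibly using earlier queries. The learner receives $m_t$, chooses $x_t,x_t'\in\mathcal X$, and observes $f_t(x_t)$ and $f_t(x'_t)$. Its regret is

$$\mathfrak R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

**Probes.** Our algorithms choose a center $y_t\in\mathcal X$ and a probing matrix $\Sigma_t\succ0$. They draw $z_t$ uniformly from the sphere of radius $\sqrt d$ and set $v_t=\Sigma_t^{1/2}z_t$. The queries are $x_t,x_t'=(1-\delta/r)y_t\pm\delta v_t/\|v_t\|$ for a small $\delta>0$. From the two values they compute

$$a_t=\frac{\|v_t\|}{2\delta}\big(f_t(x_t)-f_t(x_t')\big)-\langle m_t,v_t\rangle,\qquad \hat e_t=a_t\Sigma_t^{-1/2}z_t,\qquad \hat g_t=m_t+\hat e_t,$$

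$$W_t=\tfrac12\,\Sigma_t^{-1/2}\Big(\tfrac{d+2}{d}z_tz_t^\top-I\Big)\Sigma_t^{-1/2}.$$

For $\Sigma_t=I$, the vector $\hat g_t$ is the estimator of [1]. The matrix $a_t^2W_t$ estimates $e_te_t^\top$. The parameters $T$ and $\beta$ are used only to choose $\delta$. Our lower bounds allow arbitrary pairs of queries.

## III. The Benchmark: A Known Error Matrix

Probing with a fixed $\Sigma$ produces estimation noise whose total covariance is of order $\langle\Sigma,G_T\rangle\Sigma^{-1}$. This suggests the definitions

$$\mathcal K=\{\Sigma\succ0:\ w(\Sigma^{-1})\le1\},\qquad \Gamma(G)=\inf_{\Sigma\in\mathcal K}\sqrt{\langle\Sigma,G\rangle}.$$

**Proposition 1.** *Let $G\succ0$. The minimax expected regret over environments with $\mathbb EG_T\preceq G$ is at most $9\Gamma(G)$ for every $T$. It is at least $\Gamma(G)/5$ for all sufficiently large $T$.*

On the unit ball, $w(H)\asymp\sqrt{\operatorname{tr}H}$ and hence $\Gamma(G)\asymp\operatorname{tr}G^{1/2}$. Taking $G=(S/d)I$ shows that the factor $\sqrt d$ in [1] is necessary. On the cube $[-1,1]^d$, a diagonal $G$ has $\Gamma(G)\asymp(\sum_iG_{ii}^{1/3})^{3/2}$. On every domain, $\Gamma(G)\le D\sqrt{d\operatorname{tr}G}$.

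## IV. Two-Point Feedback with an Unknown Error Matrix

### A. The Price of Adaptivity

Call a random sequence $(\Sigma_j,\xi_j)_{j=1}^n$ *admissible* if:

1. $(\Sigma_j)$ takes finitely many values in $\mathcal K$ and is a martingale in its own filtration;
2. each $\xi_j$ is standard Gaussian and independent of $(\Sigma_{1:j},\xi_{1:j-1})$.

Later matrices may depend on earlier Gaussian vectors. Define

$$\kappa(\mathcal X)=\sup\ \frac1{\sqrt n}\,\mathbb E\,h\Big(\sum_{j=1}^n\Sigma_j^{-1/2}\xi_j\Big),$$

where the supremum is over all $n$ and all admissible sequences. Constant sequences show that $\kappa\ge1$. One can view $\Sigma_j$ as the learner's current forecast of the best probing matrix. Then $\kappa$ measures the noise that accumulates while this forecast is being revised.

**Theorem 2.** *For every $\mathcal X$, the following hold.*

*(a) Without any information about $G_T$, Algorithm 1 satisfies, in every environment,*

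$$\mathbb E\mathfrak R_T\le C\,\kappa(\mathcal X)\,\mathbb E\Gamma(G_T)+(dD/r)^{C}DL.$$

*(b) Let $\rho,A\ge0$ and $\epsilon\in(0,1/2]$. Suppose that for every $T$ some algorithm satisfies*

$$\mathbb E\mathfrak R_T\le\rho\,\mathbb E\Gamma(G_T)+AT^{1/2-\epsilon}$$

*in all environments with $L$-Lipschitz linear losses and $m_t=0$. Then $\rho\ge\kappa(\mathcal X)/5$.*

### B. The Algorithm

Rescale so that $D=1$ and $L=1/2$. Set

$$B=4d^2,\quad c_0=\sqrt{3B},\quad \mathcal K_0=\{\Sigma\in\mathcal K:\Sigma\preceq4dI\},\quad \gamma(Z)=\min_{\Sigma\in\mathcal K_0}\langle\Sigma,Z\rangle.$$

Let $\mathcal Q$ be the finite set of symmetric matrices with entries in $\{0,\pm(d+2)/r^2\}$. The algorithm stores its observations of the errors as a word over the alphabet $\mathcal Q$.

A *probing rule* of depth $N$ assigns a matrix $\Sigma_{\mathbf q}\in\mathcal K_0$ to every word $\mathbf q$ of length less than $N$. For $\mathbf q=(q_1,\dots,q_j)$, let

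$$\operatorname{Reg}(\mathbf q)=\sum_{i\le j}\langle\Sigma_{q_{1:i-1}},q_i\rangle-\gamma\Big(\sum_{i\le j}q_i\Big).$$

Put $\mu=10c_0\kappa/\sqrt N$. For words of length $N$, define $V_{\mathbf q}(\theta)=h(\theta)+\mu\operatorname{Reg}(\mathbf q)$. For shorter words, define

$$U_{\mathbf q}=\max_{q\in\mathcal Q}V_{\mathbf qq},\qquad V_{\mathbf q}(\theta)=\mathbb E\,U_{\mathbf q}\big(\theta+c_0\Sigma_{\mathbf q}^{-1/2}\xi\big).$$

A tilde denotes smoothing, so $\widetilde V(\theta)=\mathbb EV(\theta+\sqrt{N/d}\,\xi)$.

> **Algorithm 1.** Let $N_1$ be a sufficiently large fixed power of $\lceil dD/r\rceil$. In epoch $k=1,2,\dots$, take the rule of depth $N=N_k=4^{k-1}N_1$ given by Lemma C.1. Set $\theta=0$ and $\mathbf q=\emptyset$, and repeat:
> 1. Receive $m_t$. Set $y_t=\nabla\widetilde V_{\mathbf q}(\theta-m_t)$ and $\Sigma_t=\Sigma_{\mathbf q}$.
> 2. Probe, and replace $\theta$ by $\theta-\hat g_t$.
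> 3. With probability $a_t^2/B$, append to $\mathbf q$ a random letter of $\mathcal Q$ with mean $W_t$.
> 4. End the epoch if $\mathbf q$ has length $N$ or $\gamma(\sum_iq_i)>N$.

Step 3 adds letters at a rate proportional to the estimation variance. The word length therefore replaces time in the analysis, which is why $T$ does not appear in the bound. We make no claim that this algorithm is computationally efficient.

### C. The Lower Bound

The environment in part (b) turns each step of an admissible sequence into a block of rounds. Within a block it uses a Gaussian drift and subtracts the learner's posterior mean of that drift. The learner's expected loss is then zero, and zero is also the best available prediction. The part of the drift that remains hidden supplies $\xi_j$. The martingale property ensures that the final matrix $\Sigma_n$ would have been a good choice for the whole game.

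## V. When Adaptivity Is Possible

Consider the norm $\|\theta\|_{\mathcal X}=h(\theta)+h(-\theta)$. Its UMD constant $\mathsf u$ is the least number such that

$$\mathbb E\Big\|\sum_j\varepsilon_jX_j\Big\|_{\mathcal X}^2\le\mathsf u^2\,\mathbb E\Big\|\sum_jX_j\Big\|_{\mathcal X}^2$$

for all finite martingale difference sequences $(X_j)$ and all signs $\varepsilon_j$.

**Theorem 3.** *The following bounds hold.*

*(a) Every domain satisfies $\kappa\le4\mathsf u^2$.*

*(b) Every zonotope centered at the origin, including the cube, satisfies $\kappa\le16$.*

*(c) A polytope with $M$ vertices satisfies $\kappa\le4\sqrt{\log M}$, and every domain satisfies $\kappa\le C\sqrt d$.*

The UMD constants of $\ell_q$ and of the Schatten class $S_q$ are $O(\max\{q,q/(q-1)\})$ [22], [23]. Thus $\ell_p$ and Schatten-$p$ balls have $\kappa=O_p(1)$ for $1<p<\infty$. At the endpoints, comparison with the exponent $\log d$ or its conjugate gives $\kappa=O(\log^2d)$.

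No polylogarithmic bound holds for all domains.

**Theorem 4.** *For $d=512^k$, there is an explicit polytope in $\mathbb R^d$, invariant under coordinate sign changes, with $\kappa\ge c\,d^{1/30}$.*

**Remark (The role of the feedback).** With gradient feedback, independent Gaussian errors force regret of order $w(G)$ even when $G$ is known. On a sign-invariant domain this is attainable up to logarithms without knowing $G$. Indeed, the minimax argument of [9] reduces the problem to bounding $h$ at the sum of the conditionally centered errors. With $\iota=\log(2dT)$, the martingale Bernstein inequality bounds the $i$th coordinate of that sum by $O(\sqrt{(G_T)_{ii}\,\iota}+L\iota)$ with high probability. Finally, $h((\sqrt{G_{ii}})_i)\le\sqrt{\pi/2}\,w(G)$ by Jensen's inequality. The polynomial loss in Theorem 4 therefore comes from having to choose the measurements.

## VI. An Efficient Algorithm and Dynamic Regret

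In Euclidean geometry the center and the probing matrix can be learned separately. Let

$$\mathcal K_2=\{\Sigma\succ0:\operatorname{tr}\Sigma^{-1}\le1,\ \Sigma\preceq2dI\}.$$

For a path-length budget $P\ge0$, put $D_P=\sqrt{D^2+2DP}$.

> **Algorithm 2.** Set $y_1'=0$, $\Sigma_1=dI$ and $\nu=c/(dL^2)$. In round $t$:
> 1. Set $\eta_t=D_P\big(9d^3L^2+\sum_{s<t}\|\hat e_s\|^2\big)^{-1/2}$ and $y_t=\Pi_{\mathcal X}(y_t'-\eta_tm_t)$.
> 2. Probe with $(y_t,\Sigma_t)$.
> 3. Set $y_{t+1}'=\Pi_{\mathcal X}(y_t'-\eta_t\hat g_t)$ and $\Sigma_{t+1}=\Pi_{\mathcal K_2}(\Sigma_t-\nu a_t^2W_t)$.

The projections are Euclidean. The last one requires an eigendecomposition and a convex program in the $d$ eigenvalues.

**Theorem 5.** *With $P=0$, Algorithm 2 satisfies*

$$\mathbb E\mathfrak R_T\le CD\big(\mathbb E\operatorname{tr}G_T^{1/2}+d^2L\big).$$

*For general $P$, the same bound with $D_P$ in place of $D$ holds for $\mathbb E\sum_t(f_t(x_t)-f_t(u_t))$, for every fixed sequence in $\mathcal X$ with $\sum_t\|u_t-u_{t-1}\|\le P$.*

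By Proposition 1, the leading term of the static bound is optimal on the ball for every error matrix.

## VII. Conclusion and Future Work

A martingale constant of the domain determines how well a two-point learner can adapt to the directions of its prediction errors. Three questions remain open. The largest value of $\kappa$ in dimension $d$ is only located between the orders $d^{1/30}$ and $d^{1/2}$. We do not have an efficient version of Algorithm 1 for general domains. Our lower bounds use environments that react to earlier queries, and the characterization may differ for oblivious ones.

## Appendix A. Useful Lemmas

**Convention on $\delta$.** In the upper-bound proofs, $g_t$ is the gradient at the midpoint of the two queries and $e_t=g_t-m_t$. The symbol $\mathbb E_t$ conditions on everything preceding the draw of $z_t$, including $f_t$. By smoothness, this changes $e_t$ by $O(\delta)$, and $a_t=\langle e_t,v_t\rangle+O(\delta)$. Playing $x_t$ in place of $y_t$ also costs $O(\delta)$. These errors enter only sums of at most $T$ terms, with coefficients bounded independently of $\delta$ and the environment. Their total effect vanishes uniformly as $\delta\to0$, and we omit them.

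**Lemma A.1 (Moments).** *With $s_t=e_t^\top\Sigma_te_t$,*

$$\mathbb E_t\hat e_t=e_t,\quad \mathbb E_ta_t^2=s_t,\quad \mathbb E_t\hat e_t\hat e_t^\top\preceq3s_t\Sigma_t^{-1},\quad \mathbb E_t[a_t^2W_t]=e_te_t^\top,\quad \langle\Sigma_t,W_t\rangle=1.$$

*Proof.* Apply $\mathbb Ezz^\top=I$ and $\mathbb E[\langle b,z\rangle^2zz^\top]=\frac d{d+2}(\|b\|^2I+2bb^\top)$ with $b=\Sigma_t^{1/2}e_t$. The last identity follows from $\|z_t\|^2=d$. ∎

**Lemma A.2 (Geometry).**

*(i) If $\Sigma\in\mathcal K$ and $x\in\mathcal X-\mathcal X$, then $x^\top\Sigma^{-1}x\le2\pi$. Hence $\Sigma\succeq r^2I/2$ and $\operatorname{tr}G\le2\Gamma(G)^2/r^2$.*

*(ii) The map $\Sigma\mapsto\|\Sigma^{-1/2}K\|_1$ is convex for every square matrix $K$. The set $\mathcal K$ is closed and convex.*

*(iii) If $D=1$ and $G\succeq0$, then $\gamma(G)\le4\Gamma(G)^2$.*

*Proof.* (i) For $x=x_1-x_2$, we have $1\ge\mathbb E\max_i\langle x_i,\Sigma^{-1/2}\xi\rangle=(x^\top\Sigma^{-1}x/2\pi)^{1/2}$. Now take $\|x\|=2r$.

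(ii) For invertible $K$, the map equals $\operatorname{tr}(K^{-1}\Sigma K^{-\top})^{-1/2}$, a convex trace function of a linear image of $\Sigma$. Continuity covers singular $K$. Moreover,

$$w(\Sigma^{-1})=\sup_x\big\|\Sigma^{-1/2}\mathbb E[x\xi^\top]\big\|_1$$

over $\mathcal X$-valued random $x$, because rotating $\xi$ turns the nuclear norm into a trace. Thus $\mathcal K$ is convex. It is closed by (i) and continuity.

(iii) Given $\Sigma\in\mathcal K$, put $\Sigma'=4(\Sigma^{-1}+I/d)^{-1}$. Since $w(H+H')\le w(H)+w(H')$ and $w(I/d)\le1$, we have $\Sigma'\in\mathcal K_0$. Also $\Sigma'\preceq4\Sigma$. ∎

**Regret decomposition.** On any interval of rounds, let $\theta=-\sum_t\hat g_t$ and $\theta'=\sum_t(\hat e_t-e_t)$. Since $\theta+\theta'=-\sum_tg_t$, the regret on the interval is at most

$$\sum_t\langle g_t,y_t\rangle+h(\theta)+h(\theta').\tag{1}$$

If $\Phi$ is convex and $y=\nabla\Phi(\theta-m)$, then

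$$\Phi(\theta-m)\le\Phi(\theta)-\langle y,m\rangle.\tag{2}$$

**Lenglart's inequality [24].** Let $X_t\ge0$ be adapted, and let $A_t$ be predictable and nondecreasing with $A_0=0$. If $\mathbb EX_\tau\le\mathbb EA_\tau$ for all stopping times $\tau\le T$, then

$$\mathbb E\max_{t\le T}X_t^p\le3\,\mathbb EA_T^p\qquad(0<p\le1/2).\tag{3}$$

## Appendix B. Omitted Details of Section III

### A. The Hard Environments

Fix an admissible sequence. Let $Y=\sum_j\Sigma_j^{-1/2}\xi_j$, and let $x^\star=x^\star(Y)$ attain $h(Y)$. Put $K_j=\mathbb E[x^\star\xi_j^\top\mid\Sigma_{1:j}]$ and take a polar decomposition

$$\Sigma_j^{-1/2}K_j=\omega_jM_jO_j,\qquad \omega_j\ge0,\quad M_j\succeq0,\quad\operatorname{tr}M_j=1,\quad O_j\text{ orthogonal}.$$

Let $Q_j=\Sigma_j^{-1/2}M_j\Sigma_j^{-1/2}$. A trace is at most the nuclear norm, so $\sum_j\mathbb E\omega_j\ge\mathbb Eh(Y)$.

**Lemma B.1.** *Let $0<\lambda=O(T^{b})$ for some $b<1/2$. For every learner there is an environment with $L$-Lipschitz linear losses and $m_t=0$ such that, as $T\to\infty$ and uniformly over learners,*

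$$\mathbb E\mathfrak R_T\ge\lambda\big(0.21\,\mathbb Eh(Y)-o(1)\big),$$

$$\mathbb EG_T\preceq(1+o(1))\lambda^2\sum_j\mathbb EQ_j,\qquad \mathbb E\Gamma(G_T)^2\le(1+o(1))\lambda^2n.$$

*Proof.* First take $\lambda=1$ and ignore the Lipschitz constraint. Use $n$ blocks of length $\ell=\lfloor T/n\rfloor$, followed by zero losses.

Before block $j$, the environment draws $\Sigma_j$ from its conditional law given $(\Sigma_{1:j-1},\xi_{1:j-1})$ and reveals it. During the block it uses the gradients

$$g_t=-\ell^{-1/2}\Sigma_j^{-1/2}M_j^{1/2}\phi_t.$$

The observed values are determined by $P_t\phi_t$, where $P_t$ is the orthogonal projection onto the span of $M_j^{1/2}\Sigma_j^{-1/2}x_t$ and $M_j^{1/2}\Sigma_j^{-1/2}x'_t$. The *view* consists of the learner's random seed, the revealed matrices, and the vectors $P_t\phi_t$. Write $\Delta_j=-\sum_tg_t$ for the sum over block $j$, and let $\varepsilon_t$ be independent standard Gaussian vectors.

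*Environment 1.* Set $\phi_t=\varepsilon_t$ and $\xi_j=O_j^\top\ell^{-1/2}\sum_t\varepsilon_t$. Then $\Delta_j=\Sigma_j^{-1/2}M_j^{1/2}O_j\xi_j$, so

$$\mathbb E\langle x^\star,\Delta_j\rangle=\mathbb E\big[\omega_j\operatorname{tr}M_j^{3/2}\big].\tag{4}$$

*Environment 2.* Draw a fresh $\vartheta\sim N(0,(d/\ell)I)$ for the block. Set $\phi_t=\vartheta-\hat\vartheta_{t-1}+\varepsilon_t$, where $\hat\vartheta_{t-1}$ is the posterior mean given the view. Observing $P_t\phi_t$ is equivalent to observing $P_t(\vartheta+\varepsilon_t)$. The posterior is therefore Gaussian and can be computed by the environment. At the end of the block it is $N(\hat\vartheta,J^{-1})$, where

$$J=(\ell/d)I+\sum_tP_t,\qquad\operatorname{tr}J\le3\ell.$$

The vector $\zeta=J^{1/2}(\vartheta-\hat\vartheta)$ is standard Gaussian and independent of the view and of all earlier blocks. Given these variables and $\zeta$, each $(I-P_t)\varepsilon_t$ has mean zero. Since $\sum_t(I-P_t)=(\ell+\ell/d)I-J$, the conditional mean of $\Delta_j$ is

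$$b_j+\Sigma_j^{-1/2}M_j^{1/2}F\zeta,\qquad F=\ell^{-1/2}\big((\ell+\ell/d)J^{-1/2}-J^{1/2}\big),\tag{5}$$

where $b_j$ depends only on the view. Using the view, choose an orthogonal $R$ with $\operatorname{tr}(O_j^\top M_j^{3/2}FR)=\|M_j^{3/2}F\|_1$. Set $\xi_j=R^\top\zeta$.

In both environments, $\xi_j$ is standard Gaussian given $\Sigma_j$ and everything before the block. The simulated sequence thus has the prescribed law. Given $(\Sigma_{1:j},\xi_{1:j})$, its continuation is independent of $\Delta_j$.

In Environment 2, the view after block $j$ is independent of $\xi_{1:j}$ given $\Sigma_{1:j}$. This follows by induction from three facts: $\Sigma_j$ is drawn without using the view; the block uses only the earlier view, $\Sigma_{1:j}$ and fresh randomness; and $\xi_j$ is independent of the resulting view and of $\xi_{1:j-1}$.

Also $\mathbb E[b_j\mid\Sigma_{1:j}]=\mathbb E[\Delta_j\mid\Sigma_{1:j}]=0$. Averaging (5) over the view now gives

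$$\mathbb E[\Delta_j\mid\Sigma_{1:j},\xi_{1:j}]=\Sigma_j^{-1/2}M_j^{1/2}\,\mathbb E[FR\mid\Sigma_{1:j}]\,\xi_j.$$

Therefore $\mathbb E\langle x^\star,\Delta_j\rangle=\mathbb E[\omega_j\|M_j^{3/2}F\|_1]$.

Hölder's inequality for Schatten quasi-norms gives

$$1=\|M_j^{3/2}\|_{2/3}\le\|M_j^{3/2}J^{-1/2}\|_1\,\|J^{1/2}\|_2\le\sqrt{3\ell}\,\|M_j^{3/2}J^{-1/2}\|_1.$$

Moreover, $\|M_j^{3/2}J^{1/2}\|_1\le\sqrt{3\ell}\operatorname{tr}M_j^{3/2}$. Hence

$$\mathbb E\langle x^\star,\Delta_j\rangle\ge\mathbb E\Big[\omega_j\Big(\tfrac1{\sqrt3}-\sqrt3\operatorname{tr}M_j^{3/2}\Big)\Big].\tag{6}$$

*Regret.* In both environments $g_t$ has mean zero given the earlier view, so the learner's expected loss is zero. Add $\sqrt3$ times (4) to (6) and sum over $j$. One of the two environments has expected regret at least $\mathbb Eh(Y)/(3+\sqrt3)\ge0.21\,\mathbb Eh(Y)$.

*Error matrix.* Given the earlier view, $\phi_t$ is centered Gaussian with covariance at most $(1+d/\ell)I$. This proves the bound on $\mathbb EG_T$. Since $\mathbb E\|\phi_t-\varepsilon_t\|^2\le d^2/\ell$, the block average of $\phi_t\phi_t^\top$ tends to $I$ in $L^1$. As $Q_j$ is a function of $\Sigma_{1:j}$, the martingale property gives

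$$\mathbb E\Gamma(G_T)^2\le\mathbb E\langle\Sigma_n,G_T\rangle=\sum_j\mathbb E\langle\Sigma_j,Q_j\rangle+o(1)=n+o(1).$$

*Truncation.* Multiply the losses by $\lambda$, and replace them by zero from the first round in which $\|g_t\|>L$. The conditional covariances are $O(\lambda^2/T)$, so the probability of this event decays faster than every power of $T$. By Cauchy–Schwarz, the expected regret changes by $o(\lambda)$. The matrix $G_T$ can only decrease. ∎

### B. Proof of Proposition 1

Write $\Gamma=\Gamma(G)$. By Lemma A.2 and $G\succ0$, some $\Sigma\in\mathcal K$ attains the infimum, and it satisfies $w(\Sigma^{-1})=1$.

*Lower bound.* Apply Lemma B.1 with $n=1$ and $\Sigma_1=\Sigma$. For any square matrix $Z$, put

$$H_\epsilon=\Sigma^{-1/2}(I+\epsilon Z)(I+\epsilon Z)^\top\Sigma^{-1/2}.$$

The product $w(H_\epsilon)\langle H_\epsilon^{-1},G\rangle^{1/2}$ is minimized at $\epsilon=0$. Since $h$ is Lipschitz and differentiable almost everywhere, we may differentiate under the expectation. This gives

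$$\Sigma^{-1/2}K_1=\Sigma^{1/2}G\Sigma^{1/2}/\Gamma^2,$$

so $Q_1=G/\Gamma^2$. Take $\lambda=0.99\,\Gamma$.

*Upper bound.* Probe with $\Sigma$ in every round. Let $\Phi(\theta)=\mathbb Eh(\theta+\lambda\Sigma^{-1/2}\xi)$, and use the center $y_t=\nabla\Phi(-\sum_{s<t}\hat g_s-m_t)\in\mathcal X$.

At any $\theta$, the function $\Psi(u)=\Phi(\theta+u)-\Phi(\theta)-\langle\nabla\Phi(\theta),u\rangle$ is convex and nonnegative. For every real $\sigma$,

$$\mathbb E\Psi(\sigma\Sigma^{-1/2}\xi)\le\sqrt{\lambda^2+\sigma^2}-\lambda\le\sigma^2/(2\lambda).\tag{7}$$

Write $\le_{\rm cx}$ for the convex order, and let $\xi'$ be an independent copy of $\xi$. Jensen's inequality gives

$$zz^\top-I\le_{\rm cx}\xi\xi^\top-\xi'\xi'^\top\overset{\rm law}=\xi\xi'^\top+\xi'\xi^\top\le_{\rm cx}2\xi\xi'^\top.$$

With (7), this yields $\mathbb E_t\Psi(b(\hat e_t-e_t))\le2b^2s_t/\lambda$ for every real $b$.

A random sign times $2e_t$ is dominated in convex order by $\sqrt{2\pi s_t}\,\Sigma^{-1/2}\xi$, because $e_te_t^\top\preceq s_t\Sigma^{-1}$. Since $\Psi\ge0$, we get $\Psi(-2e_t)\le2\pi s_t/\lambda$. By convexity, $\mathbb E_t\Psi(-\hat e_t)\le(4+\pi)s_t/\lambda$.

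Telescope $\Phi$ along both sums in (1), using (2), $h\le\Phi$ and $\Phi(0)=\lambda$. This gives

$$\mathbb E\mathfrak R_T\le2\lambda+(6+\pi)\Gamma^2/\lambda.$$

The minimum over $\lambda$ is below $8.6\,\Gamma$. ∎

## Appendix C. Omitted Details of Section IV

We use the normalization of Section IV-B. The symbol $\mathsf P$ denotes quantities bounded by $(dD/r)^C$, independently of $N$ and $T$. Lemma A.2(i) shows that $W_t$ lies in the convex hull of $\mathcal Q$, so Step 3 is well defined. Theorem 3(c), proved independently below, gives $\kappa\le\mathsf P$.

### A. Useful Lemmas

**Lemma C.1 (A good probing rule).** *For every $N$, some rule satisfies $V_\emptyset(0)\le c_0\kappa\sqrt N+\mu\mathsf P\sqrt N$.*

*Proof.* A *scenario* is a random tuple $(\xi_{1:N},q_{1:N},x)$ with $q_j\in\mathcal Q$ and $x\in\mathcal X$, in which each $\xi_j$ is standard Gaussian and independent of $(\xi_{1:j-1},q_{1:j-1})$. For a word $\mathbf q$ of length $j-1$, put $K_{\mathbf q}=\mathbb E[\mathbf 1\{q_{1:j-1}=\mathbf q\}\,x\xi_j^\top]$. Associate with the scenario the following function of the rule:

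$$\mathcal F=c_0\sum_{\mathbf q}\|\Sigma_{\mathbf q}^{-1/2}K_{\mathbf q}\|_1+\mu\,\mathbb E\operatorname{Reg}(q_{1:N}).$$

Given a rule, let the letters attain the maxima in the recursion for $V$, and let $x$ attain the final support function. For this scenario, $V_\emptyset(0)$ equals the same expression with traces in place of nuclear norms. Thus $V_\emptyset(0)\le\sup\mathcal F$.

By Lemma A.2(ii), every $\mathcal F$ is continuous and convex on the compact convex set of rules. By the minimax theorem, it suffices to find a suitable rule for each finite mixture $\sum_i\pi_i\mathcal F_i$.

Draw $i$ from $\pi$, and then draw scenario $i$. Let $\Sigma^\star$ attain $\gamma(\sum_jq_j)$. Choose

$$\Sigma_{\mathbf q}=\mathbb E[\Sigma^\star\mid q_{1:j-1}=\mathbf q],$$

with arbitrary values on words of probability zero. Then $\Sigma_j=\Sigma_{q_{1:j-1}}$, completed by $\Sigma_{N+1}=\Sigma^\star$, is a martingale in $\mathcal K_0$. Orthogonality of its increments gives

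$$\mathbb E\operatorname{Reg}(q_{1:N})=\sum_j\mathbb E\langle\Sigma_j-\Sigma_{j+1},q_j\rangle\le\mathsf P\sqrt N.$$

For each $i$ and $\mathbf q$, choose an orthogonal $O^i_{\mathbf q}$ such that $\operatorname{tr}(\Sigma_{\mathbf q}^{-1/2}K^i_{\mathbf q}O_{\mathbf q}^{i\top})$ equals the nuclear norm. Put $\xi_j'=O^i_{q_{1:j-1}}\xi_j$. The sequence $(\Sigma_j,\xi_j')$ is admissible, so

$$\sum_i\pi_i\sum_{\mathbf q}\|\Sigma_{\mathbf q}^{-1/2}K^i_{\mathbf q}\|_1=\mathbb E\Big\langle x,\sum_j\Sigma_j^{-1/2}\xi_j'\Big\rangle\le\kappa\sqrt N.\qquad∎$$

By backward induction, every $V_{\mathbf q}$ and $U_{\mathbf q}$ is convex and increases by at most $h(u)$ under a shift by $u$. Hence the smoothed functions have gradients in $\mathcal X$, and the centers $y_t$ are feasible. Padding a word with zero letters and applying Jensen's inequality gives

$$h+\mu\operatorname{Reg}(\mathbf q)\le V_{\mathbf q}\le\widetilde V_{\mathbf q}\le V_{\mathbf q}+\sqrt N.\tag{8}$$

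**Lemma C.2 (One round).** *Let $\mathbf q$ and $\mathbf q'$ be the words before and after round $t$. Let $X$ be $-\hat e_t$ or $\hat e_t-e_t$. For every $\theta$ determined before $z_t$ is drawn,*

$$\mathbb E_t\widetilde V_{\mathbf q'}(\theta+X)\le\widetilde V_{\mathbf q}(\theta)+\langle\nabla\widetilde V_{\mathbf q}(\theta),\mathbb E_tX\rangle+\frac{\mathsf P}{N}\cdot\frac{s_t}B.$$

*Proof.* Smoothing a 1-Lipschitz function at scale $\sqrt{N/d}$ bounds its third derivatives by $2d/N$. Put $\chi=\langle\Sigma_{\mathbf q}^{-1},\nabla^2\widetilde V_{\mathbf q}(\theta)\rangle$.

We have $\mathbb E_tXX^\top\preceq3s_t\Sigma_{\mathbf q}^{-1}$ and $\|X\|\le\mathsf P$, so $\mathbb E_t\|X\|^3\le\mathsf Ps_t$. Since the Hessian is positive semidefinite, Taylor's formula gives

$$\mathbb E_t\widetilde V_{\mathbf q}(\theta+X)\le\widetilde V_{\mathbf q}(\theta)+\langle\nabla\widetilde V_{\mathbf q}(\theta),\mathbb E_tX\rangle+\tfrac32s_t\chi+\mathsf Ps_t/N.$$

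Convolutions commute, so $\widetilde V_{\mathbf q}(\cdot)=\mathbb E\widetilde U_{\mathbf q}(\cdot+c_0\Sigma_{\mathbf q}^{-1/2}\xi)$. In particular, $\nabla^2\widetilde U_{\mathbf q}(\theta+X)$ is within $\mathsf P/N$ of $\nabla^2\widetilde V_{\mathbf q}(\theta)$. Another Taylor expansion shows that, for every value of $X$,

$$\widetilde V_{\mathbf q}(\theta+X)-\widetilde U_{\mathbf q}(\theta+X)\ge\tfrac32B\chi-\mathsf P/N.$$

A letter is appended with probability $s_t/B$, and in that event $\widetilde V_{\mathbf q'}\le\widetilde U_{\mathbf q}$. The resulting expected decrease cancels $\frac32s_t\chi$. ∎

### B. Proof of Theorem 2(a)

*One epoch.* Let $\tau_k$ be the number of letters in epoch $k$, and let $\gamma_k$ be the value of $\gamma$ at their sum. The last epoch is cut off at round $T$. Condition on the start of epoch $k$. By Lemma A.1, its final word satisfies

$$\mathbb E\operatorname{Reg}(\mathbf q)=\mathbb E[\tau_k-\gamma_k],\qquad \mathbb E\sum_ts_t/B=\mathbb E\tau_k\le N_k.$$

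Apply Lemma C.2 along both sums in (1), using (2) for the first. By (8), the regret $\mathfrak R^{(k)}$ of the epoch satisfies

$$\mathbb E\mathfrak R^{(k)}+2\mu\,\mathbb E[\tau_k-\gamma_k]\le2\widetilde V_\emptyset(0)+\mathsf P\le4c_0\kappa\sqrt{N_k}.$$

The last step uses Lemma C.1 and the choice of $N_1$. If $E$ epochs are started, then

$$\mathbb E\mathfrak R_T\le c_0\kappa\,\mathbb E\sum_{k\le E}\Big(4\sqrt{N_k}+\frac{20(\gamma_k-\tau_k)}{\sqrt{N_k}}\Big).\tag{9}$$

*Summing over epochs.* Let $\gamma^\star=\max\{0,\gamma_1,\dots,\gamma_E\}$. One letter changes $\gamma$ by at most $\mathsf P\le N_1$, so $\gamma_k\le2N_k$. Therefore

$$\sum_k\frac{\gamma_k}{\sqrt{N_k}}\le\sum_k\min\Big\{2\sqrt{N_k},\frac{\gamma^\star}{\sqrt{N_k}}\Big\}\le6\sqrt{\gamma^\star}.$$

If $E\ge2$, then $\sum_k4\sqrt{N_k}\le16\sqrt{N_{E-1}}$. If epoch $E-1$ ended with $\tau_{E-1}=N_{E-1}$, its negative term in (9) cancels this quantity. Otherwise $N_{E-1}<\gamma^\star$. In all cases the sum in (9) is at most $136\sqrt{\gamma^\star}+4\sqrt{N_1}$.

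*Comparison with $G_T$.* Let $q^{(t)}$ be the letter added in round $t$, or zero if there is none. By Lemma A.1,

$$Z_t=\sum_{s\le t}\big(Bq^{(s)}-e_se_s^\top\big)$$

is a martingale. Its total conditional variance in Frobenius norm is at most $\mathsf P\operatorname{tr}G_T\le\mathsf P\,\Gamma(G_T)^2$.

The function $\gamma$ is monotone and $\mathsf P$-Lipschitz, so Lemma A.2(iii) gives

$$B\gamma^\star\le4\Gamma(G_T)^2+\mathsf P\max_t\|Z_t\|_2.$$

By (3) with $p=1/4$,

$$\mathbb E\sqrt{B\gamma^\star}\le2\,\mathbb E\Gamma(G_T)+\mathsf P\,\mathbb E\sqrt{\Gamma(G_T)}\le3\,\mathbb E\Gamma(G_T)+\mathsf P.$$

Substitute this in (9), recall that $c_0=\sqrt{3B}$, and undo the normalization. ∎

### C. Proof of Theorem 2(b)

Fix an admissible sequence and apply Lemma B.1 with $\lambda=T^{(1-\epsilon)/2}$. Divide the assumed guarantee by $\lambda$ and let $T\to\infty$. This gives $0.21\,\mathbb Eh(Y)\le\rho\sqrt n$. Taking the supremum over admissible sequences proves the claim. ∎

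## Appendix D. Omitted Details of Section V

### A. Proof of Theorem 3

Fix an admissible sequence and put $Y=\sum_j\Sigma_j^{-1/2}\xi_j$.

(a) Write $[\![X]\!]=(\mathbb E\|X\|_{\mathcal X}^2)^{1/2}$. We use the Stein–Bourgain inequality [22, Theorem 4.2.23]: for any filtration $(\mathcal S_j)$, square-integrable vectors $F_j$, and independent random signs $\varepsilon_j$,

$$\Big[\!\!\Big[\sum_j\varepsilon_j\mathbb E[F_j\mid\mathcal S_j]\Big]\!\!\Big]\le\mathsf u\,\Big[\!\!\Big[\sum_j\varepsilon_jF_j\Big]\!\!\Big].\tag{10}$$

Let $\xi'_j$ be standard Gaussian vectors independent of everything else. The vectors $\frac12\Sigma_j^{-1/2}(\xi_j+\xi_j')$ and $\frac12\Sigma_j^{-1/2}(\xi_j-\xi_j')$, taken alternately, are martingale differences. Changing every second sign gives

$$[\![Y]\!]\le\mathsf u\,\Big[\!\!\Big[\sum_j\Sigma_j^{-1/2}\xi_j'\Big]\!\!\Big].$$

Next we choose a different square root of $\Sigma_n^{-1}$ for each $j$. Put

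$$R_j=\Sigma_j^{-1/2}\Sigma_n\Sigma_j^{-1/2},\qquad A_j=\Sigma_j^{-1/2}R_j^{-1/2}.$$

Then $A_jA_j^\top=\Sigma_n^{-1}$. Since $\mathbb E[R_j\mid\Sigma_{1:j}]=I$ and $x^{-1/2}\ge(3-x)/2$, we have $\mathbb E[R_j^{-1/2}\mid\Sigma_{1:j}]\succeq I$. Thus $\bar A_j=\mathbb E[A_j\mid\Sigma_{1:j}]$ satisfies $\bar A_j\bar A_j^\top\succeq\Sigma_j^{-1}$.

Compare Gaussian covariances conditionally on $\Sigma_{1:n}$. Then apply (10) conditionally on $\xi'_{1:n}$, absorbing the signs by symmetry:

$$\Big[\!\!\Big[\sum_j\Sigma_j^{-1/2}\xi_j'\Big]\!\!\Big]\le\Big[\!\!\Big[\sum_j\bar A_j\xi_j'\Big]\!\!\Big]\le\mathsf u\,\Big[\!\!\Big[\sum_jA_j\xi_j'\Big]\!\!\Big]=\mathsf u\sqrt n\,[\![\Sigma_n^{-1/2}\xi'_1]\!].$$

For a centered Gaussian vector $X$, the Gaussian Poincaré inequality gives $[\![X]\!]\le2\,\mathbb E\|X\|_{\mathcal X}$. The last factor is therefore at most $4$. Since $h\le\|\cdot\|_{\mathcal X}$, the claim follows.

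(b) Here $h(\theta)=\sum_i|\langle b_i,\theta\rangle|$ for some nonzero vectors $b_i$. The function

$$(b^\top\Sigma^{-1}b)^{-1}=\min\{x^\top\Sigma x:\langle b,x\rangle=1\}$$

is concave in $\Sigma$. Hence $(b^\top\Sigma_j^{-1}b)^{1/4}$ is a submartingale. By (3) and Doob's $L^2$ inequality,

$$\mathbb E|\langle b,Y\rangle|\le3\sqrt n\,\mathbb E\max_j(b^\top\Sigma_j^{-1}b)^{1/2}\le12\sqrt n\,\mathbb E(b^\top\Sigma_n^{-1}b)^{1/2}.$$

Summing over the $b_i$ and using $w(\Sigma_n^{-1})\le1$ gives $\kappa\le12\sqrt{\pi/2}<16$.

(c) By Lemma A.2(i), $\langle x,Y\rangle$ is sub-Gaussian with variance proxy $2\pi n$ for every $x\in\mathcal X-\mathcal X$. The expected maximum over $M$ such points is at most $\sqrt{4\pi n\log M}$. For a general domain, take a $1/2$-net of $\mathcal X-\mathcal X$ in its own norm. It has at most $5^d$ points, and $h$ is at most twice the maximum over the net. ∎

### B. Proof of Theorem 4

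Let $\|\cdot\|_{(0)}$ be the absolute value on $\mathbb R$. Split a vector in $\mathbb R^{512^k}$ into 256 pairs of blocks, and define

$$\|(u_i,u_i')_{i\le256}\|_{(k)}=\max_i\big(\|u_i\|_{(k-1)}+\|u_i'\|_{(k-1)}\big).$$

Let $\mathcal X$ be the polytope with support function $\|\cdot\|_{(k)}$.

We construct a finitely valued martingale $\sigma_1,\dots,\sigma_n$ of positive vectors, with $n=2^k$ and $\sigma_1$ deterministic. With powers taken coordinatewise, it will always satisfy

$$\|\sigma_n^{-1/2}\|_{(k)}\le(8/7)^k,\qquad\Big\|\Big(\sum_j\sigma_j^{-1}\Big)^{1/2}\Big\|_{(k)}\ge2^k.\tag{11}$$

For $k=0$, take $\sigma_1=1$. For the inductive step, take independent copies $\tau,\tau'$ of the previous martingale, each of length $\ell=2^{k-1}$. Take also an independent uniform index $i^\star\in\{1,\dots,256\}$. Let $\bar R=(1+255\cdot1024)/256$. For $1\le j\le\ell$, define the $i$th pair of blocks by

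$$(\sigma_j)_i=(\tau_j,\ \bar R\,\tau_1'),\qquad(\sigma_{\ell+j})_i=\begin{cases}(49\,\tau_\ell,\ \tau_j'),&i=i^\star,\\[2pt] \big(\tfrac{207}{255}\tau_\ell,\ 1024\,\tau_j'\big),&i\ne i^\star.\end{cases}$$

The two random multipliers have means $1$ and $\bar R$, so $\sigma$ is a martingale. The first bound in (11) follows from

$$\tfrac17+1=\tfrac87,\qquad\sqrt{255/207}+\tfrac1{32}<\tfrac87.$$

For the second, consider the pair $i^\star$. Its first block runs through $\tau$ during the first half, and its second block runs through $\tau'$ during the second half. Each contributes at least $2^{k-1}$.

Now set $\Sigma_j=2\log(2d)(8/7)^{2k}\operatorname{diag}(\sigma_j)$. Since $\mathbb E\max_i|\xi_i|\le\sqrt{2\log(2d)}$, (11) gives $\Sigma_n\in\mathcal K$. By convexity, every $\Sigma_j$ lies in $\mathcal K$.

Take the $\xi_j$ independent of this martingale. The norm depends only on the absolute values of the coordinates, so Jensen's inequality and (11) give

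$$\kappa\ge\frac{(7\sqrt2/8)^k}{\sqrt{\pi\log(2d)}}.$$

Finally, $7\sqrt2/8>1.237>512^{1/30}$, and the strict gap absorbs the logarithm. ∎

## Appendix E. Omitted Details of Section VI

*Proof of Theorem 5.* Put $\mathsf S=\sum_ts_t$ and $\mathsf N=\operatorname{tr}G_T^{1/2}$.

*The probing matrices.* We have $s_t\le8dL^2$ and $\|W_t\|_2\le\frac32\|\Sigma_t^{-1/2}z_t\|^2+\frac12$. The even moments of $a_t$ and $\|\Sigma_t^{-1/2}z_t\|$ are at most their Gaussian counterparts. Cauchy–Schwarz therefore gives

$$\mathbb E_t\|a_t^2W_t\|_2^2\le Cs_t^2\le CdL^2s_t.\tag{12}$$

If $\mathsf N>0$, the matrix $\Sigma^\star=2(G_T^{1/2}/\mathsf N+I/d)^{-1}$ lies in $\mathcal K_2$ and satisfies $\langle\Sigma^\star,G_T\rangle\le2\mathsf N^2$. If $\mathsf N=0$, take $\Sigma^\star=dI$.

Let $E_t=a_t^2W_t-e_te_t^\top$. The regret bound for projected gradient descent holds pathwise against $\Sigma^\star$, and gives

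$$\mathsf S\le2\mathsf N^2+\frac{2d^3}\nu+\frac\nu2\sum_t\|a_t^2W_t\|_2^2+\Big|\sum_t\langle\Sigma_t,E_t\rangle\Big|+2d^{3/2}\Big\|\sum_tE_t\Big\|_2.$$

Take square roots and expectations. Use (12) and (3), with $p=1/2$ for the third term and $p=1/4$ for the squares of the last two. If the constant in $\nu$ is small enough,

$$\mathbb E\sqrt{\mathsf S}\le\sqrt2\,\mathbb E\mathsf N+Cd^2L+\tfrac14\mathbb E\sqrt{\mathsf S}+C\,\mathbb E(d^4L^2\mathsf S)^{1/4}.$$

The last term is at most $\frac14\mathbb E\sqrt{\mathsf S}+Cd^2L$. Hence

$$\mathbb E\sqrt{\mathsf S}\le C(\mathbb E\mathsf N+d^2L).\tag{13}$$

*The centers.* The one-step inequality for optimistic gradient descent [5], [1] is

$$\langle\hat g_t,y_t-u_t\rangle\le\frac{\|u_t-y_t'\|^2-\|u_t-y_{t+1}'\|^2}{2\eta_t}+\eta_t\|\hat e_t\|^2.$$

The step sizes are nonincreasing and $\|\hat e_t\|^2\le9d^3L^2$. Summing therefore gives

$$\sum_t\langle\hat g_t,y_t-u_t\rangle\le\tfrac52D_P\Big(9d^3L^2+\sum_t\|\hat e_t\|^2\Big)^{1/2}.$$

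For fixed comparators, $\sum_t\langle g_t-\hat g_t,y_t-u_t\rangle$ has mean zero. For a single comparator chosen in hindsight, its mean is at most $D\,\mathbb E\|\sum_t(\hat e_t-e_t)\|$. Since $\mathbb E_t\|\hat e_t\|^2\le3s_t$, inequality (3) bounds the expected regret in both cases by $CD_P(d^{3/2}L+\mathbb E\sqrt{\mathsf S})$. Now apply (13). ∎
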